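# Graph Bandits under Any Convex Edge Penalty: No log K, and a Sharp Iterated Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

In fixed-confidence best-arm identification, a similarity graph lets the learner discard arms that it has never pulled. For $K$ arms whose means have bounded Laplacian energy, Iyadomi, Xu, Zhao and Chang state the sample-complexity bound $O(H_{\rm graph}\log(1/\delta)+H_{\rm graph}\log^2(KH_{\rm graph}))$. We prove the bound $O(H_{\rm net}(\log(1/\delta)+\log\log(1/\Delta_{\min})))$, with an absolute constant and no factor depending on $K$. The hardness $H_{\rm net}$ is at most $\frac43H_{\rm graph}$, with the latter computed per connected component, and it can be smaller by a factor $K-1$. The result holds for every convex edge penalty, including $p$-energies, total variation and Lipschitz constraints on arbitrary finite metrics. On every instance, order $H_{\rm net}\log(1/\delta)$ pulls are necessary once the smoothness radius is enlarged by an absolute constant. The iterated logarithm is also necessary, even at bounded gap entropy, so the recent gap-entropy bounds for unstructured bandits do not carry over to this hardness.

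## 1 Introduction

In best-arm identification, a learner samples $K$ reward distributions and must name the one with the largest mean, with error probability at most $\delta$. Without side information, the cost is governed by $\sum_i\Delta_i^{-2}$, where $\Delta_i$ is the gap of arm $i$. A union bound over the arms multiplies this sum by $\log(K/\delta)$. The dependence on $K$ in this factor can be removed [8, 12], and the remaining cost was recently identified as the gap entropy [1, 20].

When the means vary smoothly over a known graph, one pull carries information about many arms. Kocák and Garivier [16] determine the optimal cost under a Laplacian constraint as $\delta\to0$. At a given $\delta$, guarantees are provided for GRUB [18] and for the Thompson Sampling algorithm of Iyadomi, Xu, Zhao and Chang [11]. The main result of the latter paper, its Theorem 5, is the bound

$$O\big(H_{\rm graph}\log(1/\delta)+H_{\rm graph}\log^2(KH_{\rm graph})\big).\tag{1}$$

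A matching lower bound is left open there.

The bound (1) has three limitations. It grows with $K$ even when the graph makes almost all arms redundant. Its hardness equals $\sum_i\Delta_i^{-2}$ on every connected graph, as we show below. Finally, it rests on a ridge estimator, which requires a quadratic notion of smoothness.

We remove all three with a different algorithm. It samples a net of the remaining arms, interpolates, and re-examines randomly chosen survivors before refining the net. Appendix A reviews earlier work.

**Our Contributions.**

1. **A bound without $\log K$ (Section 3.1).** For every graph and every convex edge penalty, the best arm is identified with $O(H_{\rm net}(\log(1/\delta)+\log\log(1/\Delta_{\min})))$ pulls. No logarithm of the size of the net appears either.

2. **A smaller hardness (Section 3.2).** For the Laplacian, $H_{\rm net}\le\frac43H_{\rm graph}$. In particular, the factor $\log^2(KH_{\rm graph})$ in (1) can be replaced by $\log\log H_{\rm graph}$.

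3. **A lower bound on every instance (Section 3.3).** An algorithm that is correct at $35$ times the smoothness radius needs $\Omega(H_{\rm net}\log(1/\delta))$ pulls.

4. **Sharpness of the iterated logarithm (Section 3.4).** On a family of weighted trees, our full upper bound is tight at the same smoothness radius, although the gap entropy is bounded.

The proofs are in Appendices C–F.

## 2 Preliminaries

There are $K\ge2$ arms. Pulls of arm $i$ give independent $1$-sub-Gaussian rewards with mean $\mu_i$. Write $\mu^\star=\max_i\mu_i$ and $\Delta_i=\mu^\star-\mu_i$, and fix $\delta\in(0,0.1]$. An algorithm is *$\delta$-correct* on a set of mean vectors if, on each of them, it returns a suboptimal arm with probability at most $\delta$. Its number of pulls is $\tau$.

In statements about sample complexity, the instance has a unique best arm $a^\star$ and gaps at most $1$, and $\Delta_{\min}=\min_{i\ne a^\star}\Delta_i$. A $\sigma$-sub-Gaussian problem with gaps at most $B$ takes this form after division by $\max(\sigma,B)$. Correctness will need neither uniqueness nor a bound on the gaps.

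**Graph representation of arms.** The arms are the vertices of an undirected graph $G$. Each edge $e$ carries a known convex nondecreasing penalty $\psi_e:[0,\infty)\to[0,\infty]$ with $\psi_e(0)=0$. The learner knows that $\mu$ belongs to

$$\Theta=\{f\in\mathbb R^K:\mathcal E(f)\le1\},\qquad \mathcal E(f)=\sum_{e=\{i,j\}}\psi_e(|f_i-f_j|).$$

The set $\Theta$ is convex, and

$$f\in\Theta\ \text{ and }\ \varphi:\mathbb R\to\mathbb R\text{ is 1-Lipschitz}\quad\Longrightarrow\quad\varphi\circ f\in\Theta.\tag{2}$$

The *reach* of an arm $i$ from a set $U$ of arms is

$$d(i,U)=\sup\{f_i:\ f\in\Theta,\ f=0\text{ on }U\}.$$

It is nonincreasing in $U$, it vanishes for $i\in U$, and $d(i,\emptyset)=\infty$. With edge weights $A_e$ or edge lengths $L_e$, the standard cases are as follows.

| Constraint | $\psi_e(x)$ | $d(i,U)$ |
|---|---|---|
| Laplacian, as in [11, 16, 18] | $A_ex^2/\varepsilon^2$ | $\varepsilon\sqrt{R(i,U)}$ |
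| Total variation | $A_ex/\varepsilon$ | $\varepsilon/\mathrm{mincut}(i,U)$ |
| Lipschitz | $0$ if $x\le L_e$, else $\infty$ | shortest-path distance from $i$ to $U$ |

Here $R(i,U)$ is the effective resistance between $i$ and the set $U$ contracted to one vertex. The model also includes the $p$-energies $\psi_e(x)=A_e(x/\varepsilon)^p$ for $p\ge1$, Huber penalties, and mixtures of these.

**Definition 1 (Net hardness).** A set of suboptimal arms is *spread* if it has an ordering $u_1,\dots,u_m$ such that

$$d(u_k,\{u_1,\dots,u_{k-1}\})>\Delta_{u_k}/4\qquad\text{for all }k.$$

For $s\ge0$, let $m_s$ be the largest size of a spread subset of the *shell* $\{i:2^{-s-1}<\Delta_i\le2^{-s}\}$. Define

$$H_{\rm net}=\sum_{s\ge0}m_s4^s,\qquad \Psi(\delta)=\sum_{s\ge0}m_s4^s\log\frac{s+2}{\delta}.$$

Subsets of spread sets are spread. An arm $i$ in shell $s$ satisfies $4^s\le\Delta_i^{-2}$, so $H_{\rm net}\le\sum_{i\ne a^\star}\Delta_i^{-2}$.

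**Notation and cited tools.** The letter $C$ denotes absolute constants. A sequence of arms is *$x$-separated* if each term has reach greater than $x$ from its predecessors. Subsequences inherit this property.

The procedure $\mathrm{Net}(S,x)$ starts from $U=\emptyset$, scans $S$ in index order, and adds $i$ to $U$ whenever $d(i,U)>x$. Its output is $x$-separated, and every arm of $S$ has reach at most $x$ from it.

We use two published results.

*Median elimination* [8]. Given $n$ arms, $\gamma\in(0,1)$ and $\delta'\le1/4$, this procedure makes at most $Cn\gamma^{-2}\log(1/\delta')$ pulls. With probability at least $1-\delta'$, it returns an arm whose mean is within $\gamma$ of the best of the $n$. The proof in [8] uses boundedness only through Hoeffding's tail bound, so it covers sub-Gaussian rewards.

*Change of measure* [14, Lemma 1]. Suppose the rewards are Gaussian with unit variance and $\mathbb E_\mu\tau<\infty$. Let $T_i$ count the pulls of arm $i$. For any mean vector $\lambda$ and any event $F$ of the form "the algorithm returns arm $a$",

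$$\tfrac12\sum_i(\mu_i-\lambda_i)^2\,\mathbb E_\mu T_i\ \ge\ \mathrm{kl}\big(\mathbb P_\mu(F),\mathbb P_\lambda(F)\big).\tag{3}$$

Here $\mathrm{kl}$ is the binary relative entropy, and $\mathrm{kl}(1-\delta,\delta)\ge\log(1/(2.4\delta))$. Termination under $\lambda$ is not needed, since one can apply the inequality at time $\tau\wedge t$ and let $t\to\infty$.

## 3 Main Results

### 3.1 Graph-Smooth Bandits with Convex Penalties

Our estimator interpolates with nonnegative weights. Such weights exist for every convex penalty.

**Lemma 2 (Interpolation weights).** *If $d(i,U)<\infty$, there is a probability vector $h(i,\cdot)$ on $U$ such that*

$$\sum_{u\in U}h(i,u)\,|f_u-f_i|\le d(i,U)\qquad\text{for all }f\in\Theta.$$

For the Laplacian, $h(i,\cdot)$ can be taken to be the hitting distribution on $U$ of the random walk from $i$. Reaches and weights are then computed by solving linear systems.

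Round $r\ge0$ uses the parameters

$$x_r=0.9^r,\quad \eta_r=\frac{x_r}4,\quad \gamma_r=\frac{\eta_r}{20},\quad \delta_r=\frac{\delta}{4(r+1)^2},\quad b_r=\Big\lceil\frac2{\gamma_r^2}\log\frac{600}{\delta_r}\Big\rceil.$$

---

**Algorithm 1** Audited Net Elimination

Inputs: $\delta$ and $\Theta$. Set $S_0=[K]$. For $r=0,1,2,\dots$:

1. If $|S_r|\le1$, return its element (any arm if it is empty). Otherwise let $U_r=\mathrm{Net}(S_r,\eta_r)$. For each $i\in S_r$, fix weights $h(i,\cdot)$ on $U_r$ as in Lemma 2.
2. Run median elimination on $U_r$ with parameters $(\gamma_r,\delta_r)$. Pull the returned arm $b_r$ more times. Let $\theta$ be the average of these $b_r$ rewards minus $\gamma_r$.
3. Pull every $u\in U_r$ a further $b_r$ times. Below, $\widehat\mu_u$ is the current average of the rewards of $u$ from steps 3 and 4 of this round.
4. For $j=0,1,2,\dots$:
   - Compute
   $$S'=\Big\{i\in S_r:\ \sum_{u\in U_r}h(i,u)(\theta-\widehat\mu_u)_+\le\eta_r+2\gamma_r\Big\},\qquad U'=\mathrm{Net}(S',\eta_{r+1}).$$
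   - If $|U'|\le j$, set $S_{r+1}=S'$ and $J_r=j$, and end the round.
   - Otherwise perform an *audit*: draw $i$ uniformly from $U'$, draw $u$ from $h(i,\cdot)$, and pull $u$ another $b_r$ times.

---

Step 4 continues until the number of audits is at least the size of the next net, so it ends after at most $K$ audits. Let $n_r$ be the greatest length of an $\eta_r$-separated sequence of arms with gaps at most $x_r$.

**Lemma 3 (One round).** *Let $\mu\in\Theta$ and fix an optimal arm $a^\star$. Condition on the history before round $r$, and suppose that $a^\star\in S_r$ and $|S_r|\ge2$. With probability at least $1-2\delta_r$, all of the following hold.*

*(a) $a^\star\in S_{r+1}$.*

*(b) $|\mathrm{Net}(S_{r+1},\eta_{r+1})|\le J_r\le2n_{r+1}+|U_r|/16$.*

*(c) If $|U_r|<16$, every arm of $S_{r+1}$ has gap at most $x_{r+1}$.*

**Theorem 4 (Correctness).** *Algorithm 1 is $\delta$-correct on $\Theta$.*

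The next lemma converts the round-by-round counts into the hardness.

**Lemma 5.** *With $c_r=x_r^{-2}\log((r+2)/\delta)$, we have $\sum_{r:\,x_r\ge\Delta_{\min}}c_rn_r\le C\,\Psi(\delta)$.*

**Theorem 6 (Sample complexity).** *There is an absolute constant $C$ with the following property. For every graph, every family of convex penalties and every $\mu\in\Theta$, with probability at least $1-\delta$ Algorithm 1 returns $a^\star$ and*

$$\tau\ \le\ C\,\Psi(\delta)\ \le\ C\,H_{\rm net}\Big(\log\frac1\delta+\log\Big(2+\log_2\frac1{\Delta_{\min}}\Big)\Big).$$

*An interleaving of copies of Algorithm 1 is $\delta$-correct on $\Theta$ and satisfies $\mathbb E_\mu\tau\le C\,\Psi(\delta)$.*

Every nonempty shell has $4^s\le H_{\rm net}$. The iterated logarithm can therefore also be written as $\log(2+\log_4H_{\rm net})$.

### 3.2 Comparison with the Influence-Factor Hardness

Consider the Laplacian constraint with radius $\varepsilon$. The influence factor of [18] is $\mathcal J(i,G)=1/\max_jR(i,j)$, where $j$ ranges over the other vertices in the component of $i$. It is $0$ for an isolated vertex.

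The analysis in [11] divides the suboptimal arms into a competitive set $\mathcal H$ and a non-competitive set $\mathcal N$. Its test for membership in $\mathcal N$ implies

$$\Delta_i^2\,\mathcal J(i,G)\ge16\varepsilon^2\qquad\text{for all }i\in\mathcal N,\tag{4}$$

as we check in Appendix D. This is the only property of $\mathcal N$ that we use. Summing over connected components $\mathcal C$, and reading an empty maximum as zero, put

$$H_{\rm graph}=\sum_{i\in\mathcal H}\Delta_i^{-2}+\sum_{\mathcal C}\max_{i\in\mathcal N\cap\mathcal C}\Delta_i^{-2}.$$

The sum over components follows [18]. The formula printed in [11] has a single maximum over $\mathcal N$. The two agree when $\mathcal N$ lies in one component, but in general the sum is needed. For example, take an isolated best arm and $n$ disjoint heavy edges whose endpoints share one gap. The single maximum would make (1) polylogarithmic in $n$, although the algorithm of [11] starts with $n+1$ pulls.

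**Proposition 7.** *Under (4), $H_{\rm net}\le\frac43H_{\rm graph}$. If $G$ is connected, then $\mathcal N=\emptyset$ and $H_{\rm graph}=\sum_{i\ne a^\star}\Delta_i^{-2}$.*

### 3.3 A Lower Bound on Every Instance

In a spread set, each arm can be moved while its predecessors stay fixed. A lower bound needs perturbations that do not overlap. The next lemma constructs them without increasing the average energy.

**Lemma 8 (Disjoint perturbations).** *Let $\mu\in\Theta$, let $u_1,\dots,u_m$ be a spread subset of shell $s$, and put $y=2^{-s-4}$. There are functions $g_1,\dots,g_m:[K]\to[0,y]$ with disjoint supports such that $g_k(u_k)=y$ and $\sum_k\mathcal E(g_k)\le m$. Every arm in their supports has gap in $(7y,17y)$.*

**Theorem 9 (Instance-wise lower bound).** *Let the rewards be Gaussian with unit variance. For every graph, every family of convex penalties and every $\mu\in\Theta$, an algorithm that is $\delta$-correct on $35\Theta$ satisfies*

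$$\mathbb E_\mu\tau\ \ge\ \frac14H_{\rm net}\log\frac1{2.4\delta}.$$

Suppose that $\delta\le1/(2+\log_2(1/\Delta_{\min}))$. Theorems 6 and 9 then show that our algorithm costs at most an absolute constant times as much as any algorithm that is correct on $35\Theta$, even one designed for $\mu$.

For the Laplacian, $35\Theta$ is the class of radius $35\varepsilon$. Multiplying the radius by a constant can change the hardness substantially, and we do not claim optimality on every instance at an identical radius.

### 3.4 The Iterated Logarithm Is Necessary

In analogy with the gap entropy of [5], put $p_s=m_s4^s/H_{\rm net}$ and $\mathrm{Ent}=\sum_sp_s\log(1/p_s)$. On the edgeless graph, the results of [1, 20] give expected cost

$$O\Big(H_{\rm net}\big(\log(1/\delta)+\mathrm{Ent}\big)+\Delta_{\min}^{-2}\log\log(e^e/\Delta_{\min})\Big).\tag{5}$$

In (5), the iterated logarithm is charged to a single arm. On graphs, it can multiply the whole hardness even when the entropy is bounded.

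**Theorem 10.** *For all integers $n,D\ge2$ there is a weighted tree with the following property. Take the Laplacian class $\Theta$ with $\varepsilon=1$ and unit-variance Gaussian rewards. Every algorithm that is $\delta$-correct on $\Theta$ has an instance $\mu\in\Theta$ with*

$$\mathrm{Ent}\le C,\qquad H_{\rm net}\ge\frac n4\Delta_{\min}^{-2},\qquad\Delta_{\min}\ge(16D)^{-D},$$

*on which*

$$\mathbb E_\mu\tau\ \ge\ \frac1{16}H_{\rm net}\log\frac D\delta\ \ge\ \frac1{64}\Psi(\delta).$$

For $n=D$, the expression (5) is $O(H_{\rm net}\log(1/\delta))$ on these instances. Letting $D\to\infty$ shows that no algorithm achieves (5) on all graphs.

## 4 Examples

**A clique of challengers.** This example is modelled on the synthetic instance of [11]. Take a unit-weight clique on $K-1$ arms of gap $\Delta$, and attach the best arm by one unit edge. The Laplacian constraint holds for any $\varepsilon\ge\Delta$. Two challengers have resistance $2/(K-1)$, so spread sets have at most one element once $K-1\ge32\varepsilon^2/\Delta^2$. Then $H_{\rm net}\le\Delta^{-2}$ and the bound of Theorem 6 is independent of $K$. The graph is connected, so $H_{\rm graph}=(K-1)\Delta^{-2}$ and (1) grows as $K\log^2K$.

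**Total variation on a sparse graph.** Replace the clique by the square of a long cycle, which is $4$-edge-connected. Under total variation with $\varepsilon=\Delta$, any challenger has reach at most $\Delta/4$ from any other. Hence $H_{\rm net}\le\Delta^{-2}$. Under the Laplacian with its smallest valid radius $\varepsilon=\Delta$, the class contains $\Delta/\sqrt5$ times the indicator of any challenger. The whole set of challengers is then spread, so the choice of penalty changes the hardness by a factor $K-1$.

**Finite metric spaces.** Under a Lipschitz constraint, $m_s$ is at most the packing number of shell $s$ at distance $2^{-s-3}$. Theorem 6 then bounds the cost by a sum of packing numbers. Its constant does not depend on the dimension or the doubling constant of the metric.

## 5 Conclusion

Under any convex edge penalty, best-arm identification costs at most a constant times $H_{\rm net}(\log(1/\delta)+\log\log(1/\Delta_{\min}))$. The first term is necessary on every instance after a constant enlargement of the radius, and the second is necessary on trees. We have not optimized the numerical constants. Two open questions are whether a Thompson Sampling rule can attain this bound, and which graphs admit the sharper form (5).

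## A Related Work

**Unstructured best-arm identification.** Our rounds, with a threshold supplied by median elimination [8], follow exponential-gap elimination [12]. Theorem 6 recovers the bound of [12] on the edgeless graph, where [1, 20] are sharper. Random subsampling of the active arms appears in the fraction tests of [4, 5], and the interleaving that gives a bound in expectation is from [4]. Iterated-logarithm lower bounds go back to [9]. The argument that disjoint stopping events must share one error budget is used in [4, 5]. Theorem 10 applies it to nested subtrees, which keeps the entropy bounded.

**Graph-structured and kernel bandits.** Spectral bandits were introduced in [19]. The algorithm of [16] attains the exact leading constant as $\delta\to0$, which ours does not, but it pulls every arm at least once. The confidence radii in [11, 18] contain $\log K$, as do the experimental-design bounds for kernel bandits in [3]. For linear and combinatorial bandits, [13] replaces the union bound by a Gaussian width.

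**Lipschitz optimization.** Refining a net near the optimum is the idea of the zooming algorithm [15]. Sums of packing numbers over gap layers appear in [2, 7]. The closest result in form is that of Zhao [21], who certifies approximate maximizers of Lipschitz functions on a cube. That paper obtains an iterated logarithm in the confidence term and a lower bound that adds across scales, with constants depending on the dimension.

**Other ingredients.** Sequential separation is a version of the eluder dimension [17]. Harmonic and $p$-seminorm interpolation on graphs are studied in [22, 10]. The proof of Lemma 8 grows disjoint balls around terminals, a standard device for multiway cuts that is related to the isolating cuts of [6].

## B Discussion of Algorithm Design Choices

Without a union bound over the net, a small fraction of its points will be overestimated. In an unstructured problem, each such error keeps one extra arm alive. On a graph, one error can keep a whole region alive, and the net of that region at the next scale can be arbitrarily large.

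Audits address this problem. If the proposed net is much larger than the true near-optimal set allows, most of its points have large gaps. Each such point puts constant interpolation weight on overestimated arms, so an audit resamples an overestimated arm with constant probability. The expected total number of overestimates is small, which limits the number of audits. The algorithm never needs to know which estimates were wrong.

## C Proofs for the Upper Bound

### Proof of Lemma 2

Write $d=d(i,U)$. The set $\mathcal A=\{(f_u-f_i)_{u\in U}:f\in\Theta\}$ is convex. We claim that it is disjoint from $(d,\infty)^U$. Otherwise some $f\in\Theta$ has $x:=\min_{u\in U}(f_u-f_i)>d$. By (2), the function $(f_i+x-f)_+$ belongs to $\Theta$. It vanishes on $U$ and equals $x$ at $i$, which contradicts the definition of $d$.

The separating hyperplane theorem gives $h\ne0$ such that $\langle h,a\rangle\le\langle h,z\rangle$ for all $a\in\mathcal A$ and $z\in(d,\infty)^U$. The right side is bounded below, so $h\ge0$. Normalize $h$ to sum to one and take the infimum over $z$. This gives

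$$\sum_uh_u(f_u-f_i)\le d\qquad\text{for all }f\in\Theta.\tag{6}$$

Apply (6) to $|f-f_i|$, which belongs to $\Theta$ by (2). ∎

For the Laplacian, the hitting distribution satisfies (6). Indeed, the harmonic extension of $f|_U$ minus $f$ vanishes on $U$, and by orthogonality its energy is at most that of $f$.

### Proof of Lemma 3

We drop the index $r$ from $U,\eta,\gamma,b$ and $J$. Put $p=e^{-b\gamma^2/2}$, so that $p\le\delta_r/600$ and $b\gamma^2\ge1$. By Lemma 2 and the construction of the net,

$$\sum_uh(i,u)|\mu_u-\mu_i|\le\eta\qquad\text{for all }i\in S_r.\tag{7}$$

**The threshold.** Applying (7) to $a^\star$ gives $\max_{u\in U}\mu_u\ge\mu^\star-\eta$. Median elimination fails with probability at most $\delta_r$. The average in step 2 deviates from its mean by more than $\gamma$ with probability at most $2p$. Hence the event

$$G_0=\{\mu^\star-\eta-3\gamma\le\theta\le\mu^\star\}$$

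has probability at least $1-\delta_r-2p$. For the rest of the proof, condition on an outcome of step 2 that lies in $G_0$.

**The sample streams.** Give each $u\in U$ an infinite stream of fresh rewards for steps 3 and 4. Let $\bar X_{u,k}$ be the average of its first $kb$ entries. Define

$$\xi_u=\sum_{k\ge1}(\mu_u-\gamma-\bar X_{u,k})_+,\qquad Z=\sum_{u\in U}\sum_{k\ge1}\mathbf 1\{\bar X_{u,k}>\mu_u+\gamma\}.$$

For $t\ge0$, a deviation of $\bar X_{u,k}$ by $\gamma+t$ in a given direction has probability at most $e^{-kb(\gamma+t)^2/2}\le p^ke^{-kb\gamma t}$. Therefore

$$\mathbb E\xi_u\le\sum_{k\ge1}\frac{p^k}{kb\gamma}\le2p\gamma,\qquad \mathbb EZ\le2p|U|.\tag{8}$$

**The best arm survives.** The weights were fixed before the streams were drawn. By (8) and Markov's inequality, the event

$$G_1=\Big\{\sum_uh(a^\star,u)\,\xi_u\le\gamma\Big\}$$

has probability at least $1-2p$. Throughout step 4 we have $\widehat\mu_u\ge\mu_u-\gamma-\xi_u$. Since $\theta\le\mu^\star$, this gives $(\theta-\widehat\mu_u)_+\le\Delta_u+\gamma+\xi_u$. On $G_1$, (7) then yields

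$$\sum_uh(a^\star,u)(\theta-\widehat\mu_u)_+\le\eta+2\gamma.$$

Thus $a^\star$ belongs to every set $S'$ computed in this round. This proves (a) on $G_1$.

**Surviving arms with large gaps.** Call an arm $i$ *low* if $\Delta_i>x_{r+1}=3.6\eta$. Call $u\in U$ *inflated* at a given moment if $\widehat\mu_u>\mu_u+\gamma$. If $i$ is low and $u$ is not inflated, then

$$\theta-\widehat\mu_u\ \ge\ \Delta_i-\eta-4\gamma-|\mu_u-\mu_i|\ \ge\ 2.4\eta-|\mu_u-\mu_i|.$$

Suppose that a low arm $i$ belongs to the current set $S'$. Let $w$ be the mass that $h(i,\cdot)$ puts on inflated arms. Summing over the other arms and using (7),

$$1.1\eta\ \ge\ \sum_uh(i,u)(\theta-\widehat\mu_u)_+\ \ge\ 2.4\eta(1-w)-\eta.$$

It follows that

$$w\ge1/8.\tag{9}$$

**The number of audits.** Call an audit *late* if its index satisfies $j\ge2n_{r+1}$. The number of late audits is $Q=(J-2n_{r+1})_+$.

At a late audit, $|U'|>j\ge2n_{r+1}$. The arms of $U'$ that are not low form an $\eta_{r+1}$-separated sequence with gaps at most $x_{r+1}$, so there are at most $n_{r+1}$ of them. Hence more than half of $U'$ is low. By (9), conditionally on everything observed before it, a late audit selects an inflated arm with probability at least $1/16$.

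An audit that selects an inflated arm $u$ can be charged to the pair $(u,k)$, where $k$ is the current number of batches of $u$. This pair is counted in $Z$. The audit increases $k$, so no pair is charged twice. Summing the conditional probabilities over the at most $K$ audits gives $\mathbb EQ/16\le\mathbb EZ$.

By (8), $\mathbb E(Q+Z)\le34p|U|$. Markov's inequality shows that

$$G_2=\{Q+Z\le|U|/16\}$$

has probability at least $1-544p$.

On $G_2$ we have $J\le2n_{r+1}+|U|/16$. The other inequality in (b) is the exit condition of step 4. If $|U|<16$, then $G_2$ forces $Z=0$. No arm is ever inflated in that case, and (9) excludes low arms from $S'$. This proves (c).

The total failure probability is at most $\delta_r+548p\le2\delta_r$. ∎

### Proof of Theorem 4

Fix an optimal arm $a^\star\in S_0$. We have $\sum_r2\delta_r=\pi^2\delta/12<\delta$. A union bound over the first round in which a conclusion of Lemma 3 fails shows that, with probability at least $1-\delta$, (a)–(c) hold in every executed round. Call this the *good event*. On it, $a^\star$ is never removed, so no other arm can be returned. ∎

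### Proof of Lemma 5

Let $x_r\ge\Delta_{\min}$. Take a sequence attaining $n_r$, and delete $a^\star$ if it occurs. Every remaining arm $i$ has $\Delta_i/4\le\eta_r$, so the remaining set is spread. It has at most $m_s$ arms in shell $s$, and none unless $2^{-s-1}<x_r$. The shell containing $\Delta_{\min}$ meets this condition and has $m_s\ge1$. Therefore

$$n_r\le1+\sum_{s:\,2^{-s-1}<x_r}m_s\le2\sum_{s:\,2^{-s-1}<x_r}m_s.$$

Fix $s$. The condition $x_r>2^{-s-1}$ implies $r<7(s+1)$. The sum of $x_r^{-2}$ over these $r$ is at most $4^{s+1}/(1-0.81)$. Hence

$$\sum_{r:\,x_r>2^{-s-1}}c_r\le C\,4^s\log\frac{s+2}\delta.$$

Exchanging the order of summation proves the lemma. ∎

### Proof of Theorem 6

Work on the good event. Let $r^\star\ge1$ be the first index with $x_{r^\star}<\Delta_{\min}$. Put $\bar n_r=n_r$ for $r<r^\star$, and $\bar n_r=0$ otherwise.

**Termination.** If $r+1\ge r^\star$, then $n_{r+1}=1$. If in addition $|U_r|<16$, parts (a) and (c) of Lemma 3 give $S_{r+1}=\{a^\star\}$. If instead $|U_r|\ge16$, part (b) bounds the size of the next net by $2+|U_r|/16\le|U_r|/4$. The algorithm therefore stops after finitely many rounds and returns $a^\star$.

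**The number of pulls.** Combining the preceding paragraph with (b), every executed round satisfies $J_r\le2\bar n_{r+1}+3|U_r|$. Whenever round $r+1$ also makes pulls,

$$|U_{r+1}|\le2\bar n_{r+1}+|U_r|/4.$$

All gaps are at most $x_0=1$, so $|U_0|\le\bar n_0$. Moreover,

$$1\le\frac{c_{r+1}}{c_r}\le\frac1{0.81}\cdot\frac{\log3}{\log2}<2.$$

Let $\Sigma$ be the finite sum of $c_r|U_r|$ over the rounds that make pulls. These inequalities give $\Sigma\le2\sum_rc_r\bar n_r+\Sigma/2$, and so $\Sigma\le4\sum_rc_r\bar n_r$.

Round $r$ makes at most $Cc_r(|U_r|+J_r)$ pulls. Hence $\tau\le C\sum_rc_r\bar n_r$, and Lemma 5 gives $\tau\le C\Psi(\delta)$. The second inequality of the theorem holds because every nonempty shell has $s\le\log_2(1/\Delta_{\min})$.

**The bound in expectation.** Following [4], run copies $k=1,2,\dots$ on independent samples, with error parameters $\delta2^{-k}$. Give pull number $t$ to copy $k$ when $2^{k-1}$ is the largest power of two dividing $t$. Return the first answer produced. The error probability is at most $\sum_k\delta2^{-k}=\delta$.

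Copy $k$ receives $N$ pulls by time $2^kN$, and $\Psi(\delta2^{-k})\le(k+1)\Psi(\delta)$. If the good event of copy $k$ holds, then $\tau\le C2^k(k+1)\Psi(\delta)$. By independence, the good events of copies $1,\dots,k-1$ all fail with probability at most $2^{-k(k-1)/2}$. Thus

$$\mathbb E_\mu\tau\le C\,\Psi(\delta)\sum_{k\ge1}(k+1)\,2^{k-k(k-1)/2},$$

and the series converges. ∎

## D Proofs for the Comparison of Hardness Measures

**Verification of (4).** In the notation of [11], the non-competitive test is its equation (16):

$$\Delta_i^2\ge\frac{372\,C(t)L_2(t)}{\rho\,\mathcal J(i,G)}.$$

The variance scale used in the proofs there (its Appendix C) satisfies $C(t)\ge2\rho\varepsilon^2/\phi^2(q)$, where $\phi(q)$ is the upper $q$-quantile of the standard normal law. Since $q\ge\delta$, we have $\phi^2(q)\le2\log(1/\delta)\le2L_2(t)$. The test therefore implies $\Delta_i^2\mathcal J(i,G)\ge372\varepsilon^2$, which gives (4).

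### Proof of Proposition 7

Let $i\in\mathcal N$, and let $j\ne i$ lie in the same component. By (4),

$$d(i,\{j\})=\varepsilon\sqrt{R(i,j)}\le\Delta_i/4.\tag{10}$$

A spread set therefore contains at most one arm of $\mathcal N\cap\mathcal C$ for each component $\mathcal C$, since the later of two such arms would violate Definition 1.

Choose a largest spread subset of each shell. The arms of $\mathcal H$ in these subsets contribute at most $\sum_{i\in\mathcal H}\Delta_i^{-2}$ to $H_{\rm net}$. The arms of $\mathcal N\cap\mathcal C$ contribute at most $4^s$ for each shell $s$ that they meet. This geometric sum is at most $\frac43\max_{i\in\mathcal N\cap\mathcal C}\Delta_i^{-2}$, which proves the first claim.

The vector of gaps belongs to $\Theta$ and vanishes at $a^\star$, so $d(i,\{a^\star\})\ge\Delta_i$. By (10), no arm of $\mathcal N$ lies in the component of $a^\star$. This proves the second claim. ∎

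## E Proofs for the Instance-Wise Lower Bound

### Proof of Lemma 8

Order the arms as in Definition 1. Each has gap in $(8y,16y]$. For $2\le k\le m$, we can therefore choose $f^k\in\Theta$ that vanishes on $u_1,\dots,u_{k-1}$ and satisfies $f^k_{u_k}\ge2y$. Put $f^1=\mu$.

Give the edge $e=\{i,j\}$ the length $\ell_e=\max_{1\le k\le m}|f^k_i-f^k_j|$. Then

$$\sum_e\psi_e(\ell_e)\le\sum_{k=1}^m\mathcal E(f^k)\le m.\tag{11}$$

Let $\mathrm{dist}$ be the shortest-path pseudometric for these lengths, infinite between components. Each $f^k$ is $1$-Lipschitz for $\mathrm{dist}$. Using $f^k$ for a pair $l<k$ gives $\mathrm{dist}(u_k,u_l)\ge2y$. Define

$$g_k(i)=\big(y-\mathrm{dist}(u_k,i)\big)_+.$$

The supports are disjoint by the triangle inequality. Since $\mu=f^1$ is $1$-Lipschitz, an arm $i$ in the support of $g_k$ has $|\Delta_i-\Delta_{u_k}|<y$. Hence $\Delta_i\in(7y,17y)$.

We claim that every edge $e=\{i,j\}$ satisfies

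$$\sum_k|g_k(i)-g_k(j)|\le\ell_e.$$

If the endpoints meet at most one support, this holds because each $g_k$ is $1$-Lipschitz. Otherwise $i$ and $j$ lie in the supports of two different functions $g_k$ and $g_l$. The sum then equals $2y-\mathrm{dist}(u_k,i)-\mathrm{dist}(u_l,j)$. This is at most $\ell_e$, because

$$2y\le\mathrm{dist}(u_k,u_l)\le\mathrm{dist}(u_k,i)+\ell_e+\mathrm{dist}(j,u_l).$$

A convex function on $[0,\infty)$ that vanishes at zero is superadditive. The claim and monotonicity therefore give $\sum_k\psi_e(|g_k(i)-g_k(j)|)\le\psi_e(\ell_e)$. Summing over the edges and using (11) completes the proof. ∎

### Proof of Theorem 9

We may assume that $\mathbb E_\mu\tau<\infty$. The algorithm then returns $a^\star$ under $\mu$ with probability at least $1-\delta$. Write $\Lambda=\log(1/(2.4\delta))$.

Fix a nonempty shell $s$, put $y=2^{-s-4}$, and apply Lemma 8 with $m=m_s$. At least $m_s/2$ of the functions $g_k$ have energy at most $2$. For each of them, convexity gives $g_k/2\in\Theta$, and so

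$$\lambda:=\mu+17g_k=35\Big(\frac1{35}\mu+\frac{34}{35}\cdot\frac{g_k}2\Big)\in35\Theta.$$

The support $V$ of $g_k$ does not contain $a^\star$, so $\lambda_{a^\star}=\mu^\star$. Also $\lambda_{u_k}\ge\mu^\star-16y+17y>\mu^\star$. Hence $a^\star$ is suboptimal under $\lambda$, and it is returned with probability at most $\delta$.

Since $(17y)^2/2\le4^{-s}$, inequality (3) gives $\sum_{i\in V}\mathbb E_\mu T_i\ge4^s\Lambda$. Adding over the disjoint supports,

$$\sum_{i:\ \frac7{16}2^{-s}<\Delta_i<\frac{17}{16}2^{-s}}\mathbb E_\mu T_i\ \ge\ \frac12m_s4^s\Lambda.$$

Because $17/7<4$, each arm occurs on the left for at most two values of $s$. Summing over $s$ gives $2\,\mathbb E_\mu\tau\ge\frac12H_{\rm net}\Lambda$. ∎

## F Proof of Theorem 10

**The tree.** Put $y_j=(16D)^{-j}$ and $Y_j=y_1+\dots+y_j$, with $Y_0=0$. Start from the complete $n$-ary tree of depth $D$, whose vertices we call *nodes*. Attach an extra pendant vertex $v^\circ$ to each node $v$. For a node of depth $j$, the edges to its children and to its pendant have resistance $1/A_e=4Dy_{j+1}^2$. Let $\mathcal T(v)$ be the subtree rooted at $v$, including pendants.

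For a node $v$ of depth $k$, with root path $v_0,\dots,v_k=v$, define

$$\mu^v=\sum_{j=1}^ky_j\mathbf 1_{\mathcal T(v_j)}+\sum_{j=0}^ky_{j+1}\mathbf 1_{\{v_j^\circ\}}.$$

Each of the $2k+1$ terms varies across a single edge. These edges are distinct, and each contributes energy $1/(4D)$. Hence $\mu^v\in\Theta$. Its unique best arm is $v^\circ$, with mean $Y_{k+1}\le1$, and its smallest gap is $y_{k+1}$.

**The hardness.** Let $k<D$, so that $\Delta_{\min}\ge(16D)^{-D}$. Each suboptimal arm has mean $Y_{j-1}$ for some $1\le j\le k+1$, and its gap then lies in $[y_j,2y_j]$. Different values of $j$ fall in different shells.

The arms of mean $Y_{j-1}$ are $v_{j-1}$, the pendant $v_{j-2}^\circ$ when $j\ge2$, and at most $n$ whole subtrees rooted at depth $j$. Within one such subtree, the resistance between two vertices is at most

$$2\sum_{l\ge j}4Dy_{l+1}^2\le16Dy_{j+1}^2\le y_j^2/16.$$

A spread set therefore contains at most one arm from each of these subtrees. Thus $m_s\le n+2\le2n$ for all $s$, and

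$$H_{\rm net}(\mu^v)\le2n\sum_{j=1}^{k+1}y_j^{-2}\le4n\,y_{k+1}^{-2}.\tag{12}$$

For each child $w$ of $v$, the function $y_{k+1}\mathbf 1_{\mathcal T(w)}$ belongs to $\Theta$. The $n$ children of $v$ are therefore spread. So the last nonempty shell $s^\star$ has $m_{s^\star}\ge n$, and $H_{\rm net}\ge n\Delta_{\min}^{-2}/4$. It also follows that $p_s\le2\cdot4^{s-s^\star}$ for $s\le s^\star$, which bounds $\mathrm{Ent}$ by an absolute constant.

Finally, $s^\star+2\le2+D\log_2(16D)\le D^4$. Hence

$$\Psi(\delta)\le4H_{\rm net}\log(D/\delta).\tag{13}$$

**The lower bound.** For $0\le k<D$, let $t_k$ be the maximum of $\mathbb E_{\mu^v}\tau$ over nodes $v$ of depth $k$. If some $t_k$ is infinite, the theorem follows, so assume that all are finite.

For a node $z$ of depth $D$, with root path $z_0,\dots,z_D$, put

$$q_k(z)=\mathbb P_{\mu^z}(\text{the algorithm returns }z_k^\circ),\qquad 0\le k<D.$$

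These $D$ answers are distinct, and all are wrong under $\mu^z$. Hence $\sum_kq_k(z)\le\delta$, and Jensen's inequality gives

$$\frac1D\sum_{k<D}\log\frac1{q_k(z)}\ge\log\frac D\delta.\tag{14}$$

Under $\mu^{z_k}$, the algorithm returns $z_k^\circ$ with probability at least $0.9$. The difference $\mu^z-\mu^{z_k}$ is supported on $\mathcal T(z_{k+1})$ and takes values in $[0,2y_{k+1}]$. Apply (3) together with the inequality $\mathrm{kl}(a,b)\ge a\log(1/b)-\log2$ to obtain

$$2y_{k+1}^2\sum_{i\in\mathcal T(z_{k+1})}\mathbb E_{\mu^{z_k}}T_i\ \ge\ 0.9\log\frac1{q_k(z)}-\log2.$$

Now choose $z$ uniformly. Given $z_k$, the set $\mathcal T(z_{k+1})$ is uniform among $n$ disjoint subtrees. The average of the left side is therefore at most $2y_{k+1}^2t_k/n$. Averaging also over $k$ and using (14),

$$\frac1D\sum_{k<D}\frac{2y_{k+1}^2t_k}n\ \ge\ 0.9\log\frac D\delta-\log2\ \ge\ \frac12\log\frac D\delta,$$

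where the last step uses $D/\delta\ge20$.

Some $k<D$ thus has $t_k\ge\frac14n\,y_{k+1}^{-2}\log(D/\delta)$. Take $\mu=\mu^v$ for a node $v$ attaining $t_k$. Inequalities (12) and (13) give

$$\mathbb E_\mu\tau\ \ge\ \frac1{16}H_{\rm net}\log\frac D\delta\ \ge\ \frac1{64}\Psi(\delta).\qquad∎$$
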